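# Cognitive Radio Networks with In-Order Delivery: Optimal Relay Admission and Delay Tradeoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary user (SU) that relays for a primary user (PU) only in idle slots reorders the PU's packets. We ask which packets the SU should admit when the destination must release them in order. We answer this question for the two-user slotted network of Ashour et al., with Bernoulli arrivals, memoryless links and perfect sensing. Among all causal admission policies, the average in-order delay is minimized by a rule opposite to backpressure: admit a packet if the relay queue is nonempty or the PU's backlog is at most a threshold. Closed-form conditions determine when the threshold is zero, and when it is infinite. For a fixed admission probability, we derive the in-order delay explicitly and prove that the best probability is zero or one. Near the capacity of the direct link, a small positive probability can square the order of the in-order delay, even though it does not increase the ordinary delay. Finally, for every point of the stable throughput region, we characterize the infimum of the PU's in-order delay over all admission and scheduling policies that keep the SU stable.

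## I. Introduction

Cognitive radios let secondary users (SUs) transmit in the slots that licensed primary users (PUs) leave idle [1]. An SU can create more such slots by taking over primary packets that failed on the direct link and forwarding them later. The resulting gains in stable throughput and average delay are studied in [2]–[4].

Admission control at the relay adds a further degree of freedom. Pappas et al. [5] optimize an admission probability for stable throughput, and [6] uses one to trade secondary delay against power. Ashour et al. [7], extending [8], admit an overheard packet with probability (w.p.) $p_a$ and give an idle slot to the SU's own queue w.p. $p_q$. They find that admission reduces the PU's average delay exactly when $(1-p_q)f_{sd}>f_{pd}$, where $f_{sd}$ and $f_{pd}$ are the success probabilities of the secondary and primary links. Later work on this network treats a finite relay buffer with queue-dependent probabilities [9] and a constraint on the PU's average delay [10].

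In these delay analyses, a packet's delay ends when the destination decodes it. However, a relayed packet cannot move until the PU falls silent, and every packet delivered directly in the meantime overtakes it. An application that reads its data in order must wait for the missing packet. One admission can therefore stall the rest of a primary busy period. In this paper, we ask: *which packets should the SU admit when the PU's packets must be released in order?*

Resequencing has been studied extensively for parallel servers; see [11] and the survey [12]. Lin and Kumar [13] show that, without resequencing, a slow second server should be used when the backlog is above a threshold. Ayoun and Rosberg [14] study that problem with resequencing. In our setting the two routes share one channel, and the direct route preempts the other. To our knowledge, the in-order delay of this network has been neither computed nor optimized. Our contributions, all within the model of [7], are the following.

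1. We derive the in-order delay for every $(p_q,p_a)$ that stabilizes the primary traffic. If $(1-p_q)f_{sd}>f_{pd}$ and the PU's arrival rate is $f_{pd}-\epsilon$, this delay has order $\epsilon^{-1}$ at $p_a=0$, order $1$ at $p_a=1$, and order $\epsilon^{-2}$ at an intermediate $p_a$.
2. We find an optimal policy among all causal admission policies. It admits when the relay is occupied or the PU's backlog is *small*. This reverses the direction of the threshold in [13] and of backpressure [15].
3. We give necessary and sufficient conditions for cooperation to help the PU, and for full admission to be optimal. We also prove that the best constant $p_a$ is $0$ or $1$.
4. We characterize the least in-order delay compatible with the SU's stability when both admission and scheduling are arbitrary.

We use the standard tools of average-cost optimality equations [16] and Lagrangian relaxation [17]. The main difficulty is that the state, which includes the resequencing buffer, has unbounded dimension. We overcome it with an explicit potential function.

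Section II describes the model, and Section III computes the in-order delay. Sections IV and V solve the unconstrained and constrained control problems. Section VI gives numerical examples, and Section VII concludes.

## II. System Model

A PU and an SU send packets to a common destination in slotted time. Their arrivals are independent Bernoulli processes with rates $\lambda_p\in(0,1)$ and $\lambda_s$. The PU–destination, PU–SU and SU–destination links succeed w.p. $f_{pd},f_{ps},f_{sd}\in(0,1)$, independently across links and slots, and $f_{pd}<f_{sd}$. Sensing and acknowledgements are perfect, buffers are infinite, and the system starts empty.

### A. Queueing Model

As in [7], $Q_p$ holds the PU's packets, $Q_{sp}$ the relayed packets, and $Q_s$ the SU's own packets. A primary packet is *released* once it and all earlier primary packets have reached the destination.

We place slot boundaries so that a slot consists of a primary arrival $X\in\{0,1\}$ followed by a transmission. At a boundary, let $x$ and $y$ be the lengths of $Q_p$ and $Q_{sp}$. *Block* $j$ consists of the $j$th oldest packet of $Q_{sp}$ and the delivered packets that follow it, up to the next undelivered packet. Let $n_j$ be its size. The state is $(x,y,n_1,\dots,n_y)$, and the number of unreleased packets is $N=x+\sum_j n_j$. A state is *ordered* if $y=0$ and *blocked* otherwise.

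In accordance with Little's law, the average in-order delay is

$$T=1+\frac1{\lambda_p}\limsup_{t\to\infty}\frac1t\sum_{i<t}\mathbf E[N^i].\tag{1}$$

Replacing $N$ by $x+y$ gives the ordinary delay $D_p$ of [7].

### B. Cooperation Strategy

The PU sends its oldest packet whenever $Q_p$ is nonempty. If the destination misses the packet and the SU decodes it, the SU either admits it, which moves it to $Q_{sp}$, or discards its copy. The SU transmits only when the PU is idle. We consider three classes of policies.

1. A *static policy* is a pair $(p_q,p_a)$ as in [7], with $p_q<1$.
2. An *admission policy* keeps $p_q$ fixed, and admits by any randomized rule that depends on the history of the system.
3. A *joint policy* also decides, from that history, which packet the SU sends in each idle slot.

To treat these classes together, say that the SU may *attempt* a packet of $Q_{sp}$ when the PU is idle, and that an attempt succeeds w.p. $r$. In the first two classes, $r=(1-p_q)f_{sd}$ and the oldest packet is always attempted. In the third, $r=f_{sd}$. Let $U$ be the indicator that a slot contains a PU transmission or an attempt.

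The *threshold policy* $K\in\{0,1,\dots,\infty\}$ attempts the oldest relayed packet whenever possible. It admits a packet if and only if $Q_{sp}$ is nonempty or $Q_p$ holds at most $K$ packets, including the offered one. One header bit from the PU suffices to implement it. The case $K=0$ is no cooperation, and $K=\infty$ is full admission.

Write $\bar z=1-z$, $\lambda=\lambda_p$, $f=f_{pd}$ and $a=p_af_{ps}\bar f$. Define

$$\begin{gathered}\mu=f+a,\quad d=\mu-\lambda,\quad b=\lambda\bar f,\quad c=\bar\lambda f,\quad m=\frac{r+a}{\mu r},\quad \rho=\lambda m,\\ \eta=\frac{r-f}{\mu r},\quad e=\frac{a\eta}{\mu r},\quad k=\frac{\mu}{d(1-\rho)},\quad \hat g=\lambda k(m-1-\lambda e).\end{gathered}\tag{2}$$

We repeatedly use $m-1/r=\eta$, $1-fm=a\eta$ and $c-b=f-\lambda$. The inequality $\rho<1$ is the condition in [7] for the stability of $Q_p$ and $Q_{sp}$.

## III. Average In-Order Delay Characterization

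This section computes $T$ for static policies and examines its dependence on $p_a$.

**Theorem 1.** *Under a static policy with $\rho<1$,*

$$T(p_a)=1+k(m-1-\lambda e)-\frac{f(1-\rho)\,\sigma(\lambda+\bar\lambda\sigma)}{\lambda\bar\lambda\,d\,(1-\sigma)^2},\tag{3}$$

*where $\sigma\in(0,1)$ is the smaller root of*

$$c\sigma^2-(\lambda\bar\mu+c+a)\sigma+\lambda\bar\mu=0.\tag{4}$$

*Proof.* We construct a function of the state whose drift cancels $N$. Primes denote values one slot later, and drifts are conditional on the current state.

*Remaining work.* A packet in $Q_p$ needs $S$ further transmissions and attempts. Here $S$ is geometric with parameter $\mu$, plus, independently w.p. $a/\mu$, a geometric variable with parameter $r$. Thus $\mathbf ES=m$ and

$$\mathbf E\binom{S+1}2=\frac1{\mu^2}+\frac a\mu\Big(\frac1{\mu r}+\frac1{r^2}\Big)=m^2-e.$$

Given the state, the total work $W$ is an independent sum of $x$ copies of $S$ and $y$ geometric variables with parameter $r$. Hence

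$$w:=\mathbf EW=mx+\frac yr,\qquad F:=\mathbf E\binom{W+1}2=m^2\binom{x+1}2-ex+\frac{mxy}r+\frac1{r^2}\binom{y+1}2.\tag{5}$$

We have $W'=W+XS-U$ and $\binom{W'+1}2=\binom{W+XS}2$. As in the classical derivation of the Pollaczek–Khinchine formula, this gives

$$\mathbf E[w'-w]=\rho-\mathbf EU,\qquad \mathbf E[F'-F]=-(1-\rho)w+\lambda(m^2-m-e).\tag{6}$$

*Packet potentials.* Give each packet of block $j$ the index $J=j$, and the $i$th packet of $Q_p$ the index $J=y+ia/\mu$. The potential of a packet is $(x+\mu J/r)/d$. Let $R$ be the sum of the potentials of the unreleased packets. There are two cases for such a packet.

- If the PU transmits, $x$ changes by $X-\mu$ on average, and block indices do not change. An index in $Q_p$ rises by $f/\mu$ w.p. $a$ and falls by $a/\mu$ w.p. $f$, so its mean change is zero.
- If the PU is idle, $x$ stays zero and every index falls by one w.p. $r$.

In both cases, $x+\mu J/r$ changes by $X-\mu$ on average. Each existing potential therefore has drift $-1$. A new packet has $x+\mu J/r=\mu(w+m)$ just after arriving, where $w$ refers to the preceding boundary. Its mean potential at the end of the slot is thus $\mu(w+m-1)/d$.

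A packet has $J=0$ when it is released. Its potential is then zero if the relay caused the release, and $(x+X-1)/d$ if it was delivered directly from an ordered state. Consequently,

$$N+\mathbf E[R'-R]=\frac{\lambda\mu}d(w+m-1)-\mathbf 1[y=0]\frac fd\,\mathbf E[x+X-1]^+.\tag{7}$$

For a real parameter $\zeta$, put $H=R+\lambda kF+\zeta w$. Combining (6) and (7),

$$N+\mathbf E[H'-H]=\hat g+\zeta(\rho-\mathbf EU)-\mathbf 1[y=0]\frac fd\,\mathbf E[x+X-1]^+.\tag{8}$$

*Stationary averages.* While positive, $W$ is a random walk with negative drift and geometric-tailed steps. The return time to the empty state therefore has an exponential tail. Since $N$ is at most the time since the system was last empty, all its stationary moments are finite. The drifts above thus average to zero.

Let $\pi_x$ be the stationary probability of the ordered state with backlog $x$. The first identity in (6) gives $\pi_0=(1-\rho)/\bar\lambda$. The relay is served only when $Q_p$ is empty, so the blocked states can be left only through the empty state. Hence, for $x\ge1$,

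$$(\lambda\bar\mu+c+a)\pi_x=\lambda\bar\mu\,\pi_{x-1}+c\,\pi_{x+1}.$$

The larger root of (4) is at least one, so $\pi_x=\pi_0\sigma^x$. It follows that

$$\mathbf P[y=0,\ x+X=j]=\pi_0(\lambda+\bar\lambda\sigma)\sigma^{j-1},\qquad j\ge1.\tag{9}$$

Averaging (8) with $\zeta=0$ and using (9) yields (3). ∎

At $p_a=0$, (3) reduces to $T(0)=\bar\lambda/(f-\lambda)$. If $r\ge f$, every slot with an undelivered primary packet has a delivery w.p. at least $f$, so $D_p\le T(0)$ for every $p_a$. The in-order delay behaves very differently.

**Lemma 2.** *Fix the links and $p_q$ with $r>f$, and let $\lambda=f-\epsilon$. As $\epsilon\downarrow0$,*

$$T(0)\sim\frac{\bar f}{\epsilon},\qquad T(\epsilon^{3/2})\sim\frac{f\bar f}{\epsilon^2},\qquad T(1)=O(1).$$

*Proof.* The first claim is immediate. We have $d=a+\epsilon$ and $1-\rho=a\eta+m\epsilon$, which gives the third. For $p_a=\epsilon^{3/2}$, these identities give $k\sim f^2/\epsilon^2$, while $m-1-\lambda e\to\bar f/f$. By (4),

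$$a\sigma=(1-\sigma)(\lambda\bar\mu-c\sigma)\le c(1-\sigma)^2.$$

The last term of (3) is therefore $O(1/a)=O(\epsilon^{-3/2})$. ∎

Intuitively, a typical packet belongs to a primary busy period of length about $\epsilon^{-2}$. Rare admissions barely shorten that period, but the first of them stops all releases until it ends.

## IV. Optimal Relay Admission

We now optimize over all causal policies. From here on, the constants in (2) are evaluated at $p_a=1$ unless stated otherwise. Define

$$\lambda_c=\mu-\frac a{mf}=\mu\Big[1-\frac{ar}{f(a+r)}\Big].\tag{10}$$

If $r>f$, then $fm<1$ and so $\lambda_c<f$. The next theorem includes a price $\nu$ for each slot spent on primary traffic, which is needed in Section V.

**Theorem 3.** *Let $r>f$, $\rho<1$ and $\nu\ge0$. There is a threshold policy $K$, with finite stationary cost $g=\mathbf E[N+\nu U]$, such that every causal choice of admissions and attempts satisfies*

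$$\liminf_{t\to\infty}\frac1t\sum_{i<t}\mathbf E[N^i+\nu U^i]\ge g.\tag{11}$$

*One can take $K=\infty$ if $\lambda\ge\lambda_c$, and $K<\infty$ if $\lambda<\lambda_c$.*

*Proof.* We construct a constant $g$ and a function $h$ such that

$$N+\nu\mathbf EU+\mathbf E[h'-h]\ge g\tag{12}$$

for all states and decisions, with equality under a threshold policy. Let $\zeta\ge\nu$, to be chosen in Step 4, and put

$$\ell=\hat g-\zeta(1-\rho),\qquad g=\ell+\nu.$$

*Step 1: Blocked states.* Set $h=H$ on blocked states and $h=H=0$ at the empty state. By (8), equality holds in (12) at a blocked state if the SU always admits and always attempts its oldest packet. No other decision does better, for the following reasons.

- Compared with refusal, admission lowers $x+\mu J/r$ by $1$ for packets in blocks, and by $1-f/r>0$ for packets in $Q_p$. By (5), it also lowers $w$ by $\eta>0$ and $F$ by $\eta[w+f/(\mu r)]$, where $w$ is the value after refusal.
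- Delivering the $j$th relayed packet lowers the indices in blocks $j,\dots,y$ by one. Its effect on $w$ and $F$ does not depend on $j$, so $j=1$ is best.
- A successful attempt lowers $R$ and $F$, and lowers $w$ by $1/r$. An attempt thus lowers $h$ by at least $\zeta\ge\nu$ on average, which pays its price.

*Step 2: Ordered states.* Admission with an empty relay and backlog $x\ge1$ leads to the state $(x-1,1,1)$. Let $V(x)$ be the value of $H$ there, and set $V(0)=0$. In that state,

$$R=\frac{1+\mu m}d\binom x2+\frac{\mu x}{rd},\qquad F=m^2\binom x2+(x-1)\Big(\frac mr-e\Big)+\frac1{r^2},\qquad w=mx-\eta.$$

Hence $V(x)=A\binom x2+Bx-C$ for $x\ge1$, where

$$A=\frac1d+km,\qquad B=k\Big(\frac1r-\lambda e\Big)+\zeta m,\qquad C=\eta\Big(\zeta+\frac{\lambda kf}{\mu r}\Big)>0.\tag{13}$$

On ordered states write $h(x)=V(x)+u(x)$, with $u(0)=0$. Thus $u(x)$ is the advantage of admission over refusal at backlog $x$. At $x\ge1$, the minimum of the left side of (12) equals $g$ exactly when

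$$u(x)=G(x)+\mathbf E\big[f\,u(x+X-1)+\bar\mu\,u(x+X)+a\min\{u(x+X),0\}\big],\tag{14}$$

where

$$\begin{aligned}G(x)&=x-\ell+b[V(x+1)-V(x)]-c[V(x)-V(x-1)]\\&=\alpha x+\beta+cC\,\mathbf 1[x=1].\end{aligned}\tag{15}$$

Substituting (13), the coefficients are

$$\alpha=1-(f-\lambda)A=\frac ad+(\lambda-f)km=\frac{mf(\lambda-\lambda_c)}{d(1-\rho)},\tag{16}$$

$$\beta=cA-(f-\lambda)B-\ell=\frac cd+a\eta\zeta+k\big[(f-\lambda)\eta+\lambda a\eta+\lambda fe\big].\tag{17}$$

*Step 3: The threshold.* First omit the minimum term in (14), which corresponds to full admission. The remaining kernel has mass at most $1-a$, and subtracting $\alpha x/a$ from the unknown leaves a bounded forcing term. This linear equation therefore has a solution $v(x)=\alpha x/a+O(1)$ with $v(0)=0$, given by its Neumann series.

Suppose $\lambda\ge\lambda_c$, so that $\alpha\ge0$. If $\lambda\le f$, then $\beta>0$. If $\lambda>f$, then $\alpha+\beta>k(\lambda-f)(m-\eta)>0$. In either case $G>0$, and hence $v(x)>0$ for $x\ge1$. Thus $u=v$ solves (14), and we take $K=\infty$.

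Suppose $\lambda<\lambda_c$. Then $b<c$ and $G$ is decreasing. Put $\gamma=\sqrt{c/b}$ and $\|u\|=\sup_x|u(x)|\gamma^{-x}$. The right side of (14) is monotone in $u$. It is also a contraction in this norm, with modulus at most

$$\mathbf E[f\gamma^{X-1}+\bar f\gamma^X]=1-(\sqrt c-\sqrt b)^2<1.$$

Let $u$ be its fixed point. Iterating from $v$ shows that $u\le v$, so both functions tend to $-\infty$.

Let $\delta(x)=[u(x+1)-u(x)]^+$. Subtracting (14) at consecutive points gives

$$\delta(x)\le\mathbf E[f\,\delta(x+X-1)+\bar f\,\delta(x+X)],\qquad x\ge1.$$

If $\delta(j)=0$, the same contraction estimate, applied to $\delta(x)\mathbf 1[x\ge j]$, shows that $\delta$ vanishes from $j$ onward. Once $u$ stops increasing, it therefore never increases again. Since $u(0)=0$ and $u\to-\infty$, we obtain

$$\{x:u(x)>0\}=\{1,\dots,K\}$$

for a finite $K\ge0$. The same argument applies to $v$, with a possibly different threshold.

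For $x>K$, equation (14) reads $x+b[h(x+1)-h(x)]-c[h(x)-h(x-1)]=\ell$. The homogeneous solution $(c/b)^x=\gamma^{2x}$ is excluded by $\|u\|<\infty$. Hence

$$h(x)-h(x-1)=\frac{x+g_0-\ell}{c-b}\quad(x>K),\qquad g_0:=\frac b{c-b}.\tag{18}$$

In both regimes, $h(x)$ is a quadratic with positive leading coefficient, plus a bounded term.

*Step 4: The empty state.* Here $\mathbf EU=\lambda$. The minimum in (12) equals $g$ exactly when

$$\Psi(\zeta):=\lambda\big[\bar\mu h(1)+a\min\{h(1),V(1)\}\big]-\ell=\bar\lambda\nu.\tag{19}$$

Both $G$ and $V(1)$ are affine and nondecreasing in $\zeta$. By Step 3, $u(1)$ is then continuous and nondecreasing in $\zeta$. Hence $\Psi$ is continuous and tends to infinity.

Let $h_1$ equal $H$ on blocked states and $V+v$ on ordered states. Put $\Psi_1=\lambda[\bar\mu h_1(1)+aV(1)]-\ell$, so that $\Psi\le\Psi_1$. Under full admission,

$$N+\mathbf E[h_1'-h_1]=\ell+\Psi_1\mathbf 1[N=0].$$

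Let $g_1$ be the stationary mean of $N$ under full admission. Averaging the last identity gives

$$\Psi_1(\zeta)=\bar\lambda\zeta-\frac{\hat g-g_1}{\pi_0}.\tag{20}$$

Theorem 1 gives $g_1\le\hat g$, so $\Psi(\nu)\le\bar\lambda\nu$. Some $\zeta\ge\nu$ therefore solves (19), which establishes (12).

*Step 5: Verification.* Under policy $K$, return times to the empty state have an exponential tail. For $K=\infty$ this was shown in Theorem 1. For finite $K$ we have $\lambda<f<r$, so $x+y$ is stochastically dominated by the queue without cooperation. Since $h=O(1+N^2)$, averaging the equality in (12) shows that policy $K$ has cost $g$.

An arbitrary policy need not have such moments, so we truncate $h$. Let $h''$ be the value that $h'$ would take if the admission decision followed policy $K$ and any attempt used the oldest packet. Then $h''\le h'$, and (12) holds with $h''$ in place of $h'$. The formulas for $h$ give a constant $C_0$ such that

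$$Z:=h+C_0\ge1+N,\qquad |h''-h|\le C_0(1+N).$$

Indeed, in a blocked state each packet's potential is at least one and changes by $O(1)$, while a new potential and the change in $F$ are $O(1+N)$. In an ordered state the bounds follow from Step 3, because $u(x)=O(1+x)$ wherever policy $K$ admits.

Only finitely many states have $N\le g$. Let $M$ exceed $Z$ on all of them. For $\varepsilon>0$, let $\phi$ be a bounded function with derivative $\dot\phi(z)=[1-\varepsilon\log^+(z/M)]^+$. Integrating $|\dot\phi(s)-\dot\phi(z)|\le\varepsilon|\log(s/z)|$ gives

$$\phi(s)-\phi(z)\ge\dot\phi(z)(s-z)-\varepsilon(s-z)^2/z.$$

Condition on the history, and write $q=N+\nu\mathbf EU$. Since $\phi$ is nondecreasing,

$$q+\mathbf E[\phi(Z')-\phi(Z)]\ge q+\dot\phi(Z)(g-q)-\varepsilon C_0^2(1+N)\ge g-\varepsilon C_0^2(1+q).$$

The last step holds because either $\dot\phi(Z)=1$ or $q>g$. Summing over time, the left side of (11) is at least $(g-\varepsilon C_0^2)/(1+\varepsilon C_0^2)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

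The structure has a simple interpretation. The first admission blocks every packet behind it, so it is cheapest when few packets are waiting. Once the stream is blocked, further admissions only help to clear it.

We next identify the parameters for which the two extreme thresholds are optimal.

**Theorem 4.** *Fix $p_q<1$ and consider all admission policies. If $r\le f$, no cooperation minimizes $T$. If $r>f$ and $\rho<1$, a threshold policy minimizes $T$, and the following hold.*

*(i) Full admission is optimal if and only if $\lambda\ge\lambda_c$, that is,*

$$\Big(1-\frac\lambda\mu\Big)\Big(\frac1a+\frac1r\Big)\le\frac1f.\tag{21}$$

*(ii) If $\lambda<f$, some admission policy strictly improves on no cooperation if and only if*

$$\frac\mu d+\frac{\lambda k}r+\frac{\hat g-g_0}{1-\rho}<\frac r{f-\lambda},\qquad g_0=\frac{\lambda\bar f}{f-\lambda}.\tag{22}$$

*Proof.* If $r\le f$, a slot delivers a primary packet w.p. at most $f$. Hence $x+y$, and therefore $N$, stochastically dominates the queue without cooperation. For $r>f$, apply Theorem 3 with $\nu=0$, so that $\ell=g$ and $\zeta=(\hat g-g)/(1-\rho)$.

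(i) Sufficiency is part of Theorem 3. If $\lambda<\lambda_c$, then $u(x)<0$ for large $x$. By (9), full admission makes (12) strict with positive stationary probability, so $g_1>g$.

(ii) The stationary mean of $N$ without cooperation is $g_0\ge g$. We have

$$V(1)=\frac1r\Big(\frac\mu d+\frac{\lambda k}r+\zeta\Big).$$

Let $V^\circ$ be this expression at $\zeta=(\hat g-g_0)/(1-\rho)$. Then $V^\circ\le V(1)$, and (22) says that $bV^\circ<g_0$.

If $g<g_0$, then $K\ge1$ and $h(1)>V(1)$. Equation (19) gives $bV^\circ\le bV(1)<g<g_0$.

If $g=g_0$, then $u(1)\le0$, since otherwise no cooperation would make (12) strict with positive probability. Equation (19) now gives $g_0=bh(1)\le bV(1)=bV^\circ$. ∎

In (21), $1/a+1/r$ adds the mean times of the two relay hops, and $1/f$ is the mean time of the direct link. Unlike the criterion $r>f$ of [7], conditions (21) and (22) depend on the load and on the PU–SU link. The threshold diverges at the boundary of (21).

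**Lemma 5.** *Fix the links and $p_q$ with $r>f$ and $\lambda_c>0$, and let $\nu=0$. As $\lambda\uparrow\lambda_c$, the threshold constructed in Theorem 3 satisfies $K=\Theta\big(1/(\lambda_c-\lambda)\big)$.*

*Proof.* We show that

$$\frac\beta{|\alpha|}-\frac c{c-b}\le K\le\frac{\beta+cC}{|\alpha|}+\frac fa.\tag{23}$$

Since $u(K+1)\le u(K)$, (18) gives $K+1+g_0-\ell\le(c-b)(AK+B)$. By (16) and (17), this is the lower bound.

The forcing term in the equation for $v(x)-\alpha x/a$ is at most $\beta+cC+|\alpha|f/a$. Thus $av(x)\le\alpha x+\beta+cC+|\alpha|f/a$, and $v(K)\ge u(K)\ge0$ gives the upper bound.

Finally, $\beta\ge c/d$, while $\beta$ and $C$ stay bounded because $0\le\zeta\le\hat g/(1-\rho)$. The claim follows from (16). ∎

An SU without backlog information may prefer a static policy. The suggestion in [7] to use $p_a$ as an on–off switch remains valid for in-order delay, provided that the switch is set using (3).

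**Lemma 6.** *Fix $p_q<1$, and suppose that $\rho<1$ for some $p_a$. Then $T(p_a)$ is minimized at $p_a=0$ or $p_a=1$.*

*Proof.* Theorem 4 covers $r\le f$. It also covers $r>f$ with $\lambda\ge f$, since $m$ then decreases in $p_a$. Let $\lambda<f<r$, so that every $p_a$ is stable. It suffices to show that $T(p)\le T(0)$ implies $T(1)\le T(p)$ for $p\in(0,1)$.

Construct $v$ and $h_1$ as in Theorem 3, with $f_{ps}$ replaced by $pf_{ps}$. Choose $\zeta\ge0$ so that (20) vanishes. Let $\Gamma$ be the value of $h_1$ after refusal minus its value after admission, with $\Gamma=0$ when the PU is idle. Averaging the drift of $h_1$ under another admission probability $p'$ gives

$$\lambda[T(p')-T(p)]=(p-p')f_{ps}\bar f\;\mathbf E_{p'}[\Gamma].\tag{24}$$

By Step 1, $\Gamma\ge0$ in blocked states. In ordered states, $\Gamma=v(x+X)$. Taking $p'=0$ and using (9) gives $\sum_{j\ge1}\sigma_0^{j-1}v(j)\ge0$, where $\sigma_0=b/c$.

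Let $\sigma_1$ be the smaller root of (4) at $p_a=1$. The product of the roots shows that $\sigma_1\le\sigma_0$. By Step 3, $v$ is positive exactly on $\{1,\dots,K_1\}$ for some $K_1\le\infty$. If $K_1$ is finite, a termwise comparison gives

$$\sum_{j\ge1}\sigma_1^{j-1}v(j)\ge\Big(\frac{\sigma_1}{\sigma_0}\Big)^{K_1}\sum_{j\ge1}\sigma_0^{j-1}v(j)\ge0.$$

If $K_1=\infty$, the left side is positive. Thus $\mathbf E_1[\Gamma]\ge0$, and (24) gives $T(1)\le T(p)$. ∎

## V. Primary Delay and Secondary Throughput

Refusing packets leaves fewer slots for the SU. In [7], $D_p$ is minimized over $(p_q,p_a)$ subject to stability. We solve the corresponding problem for $T$ over all joint policies. Here $r=f_{sd}$, and the stable throughput region of [7] is $\lambda_s<r(1-\rho)$.

Let $T_K$ be the in-order delay of threshold policy $K$, and let $s_K=r(1-\mathbf EU)$ be the service rate that it leaves to $Q_s$.

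**Theorem 7.** *Let $0\le\lambda_s<r(1-\rho)$. The infimum of $T$ over joint policies that keep $Q_s$ stable is $T_\infty$ if $\lambda\ge\lambda_c$. If $\lambda<\lambda_c$, it is*

$$T^*=\inf\Big\{\sum_K\theta_KT_K:\ \sum_K\theta_Ks_K\ge\lambda_s\Big\},\tag{25}$$

*where $\theta$ ranges over finitely supported distributions on $\{0,1,\dots,\infty\}$.*

*The values $T_0$ and $T_\infty$ are given by (3) at $p_q=0$ with $p_a=0$ and $p_a=1$, and $s_0=r(1-\lambda/f)$, $s_\infty=r(1-\rho)$. For $\lambda<\lambda_c$ and $1\le K<\infty$,*

$$T_K=1+\frac{\sum_{x\ge1}xz_x+\sum_{x=1}^Kq_xV^*(x)}{\lambda L},\qquad s_K=\frac{r\bar\lambda}L,\qquad L=\sum_{x\ge0}z_x+\sum_{x=1}^Kq_x\frac{mx-\eta}{1-\rho}.\tag{26}$$

*Here $V^*$ is $V$ at $\zeta=\hat g/(1-\rho)$, $q_x=a(\lambda z_{x-1}+\bar\lambda z_x)$, $z_0=1$, and $z_x=t_xz_{x-1}$ with*

$$t_x=\frac bc\ \ (x>K),\qquad t_K=\frac{\lambda\bar\mu}{\bar\lambda\mu},\qquad t_x=\frac{\lambda\bar\mu}{\lambda\bar\mu+c+a-ct_{x+1}}\ \ (1\le x<K).$$

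*Proof.* If $\lambda\ge\lambda_c$, full admission minimizes $T$ by Theorem 3 and has $s_\infty>\lambda_s$. It stabilizes $Q_s$ by Loynes' theorem [18]: a queue with jointly stationary ergodic arrivals and services is stable when its arrival rate is below its service rate. Assume henceforth that $\lambda<\lambda_c$.

*Evaluation.* Let $z_x$ be the mean number of visits to the ordered state $x$ in one cycle from the empty state. Below $K$, the balance equations are those in Theorem 1. For $x\ge K$ we have $cz_{x+1}=bz_x$, and balance at $K$ becomes $\bar\lambda\mu z_K=\lambda\bar\mu z_{K-1}$. This gives the stated ratios.

The cycle becomes blocked at backlog $x\le K$ w.p. $q_x$, and then runs under full admission until it ends. Summing (6) and (8) over this period, whose length has an exponential tail, gives mean length $(mx-\eta)/(1-\rho)$ and mean accumulated $N$ equal to $V^*(x)$. The renewal-reward theorem yields (26).

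*Achievability.* At each visit to the empty state, draw threshold $K$ with probability proportional to $\theta_K$ divided by its mean cycle length. Give all unused slots to $Q_s$. Policy $K$ then governs a fraction $\theta_K$ of the time, so the delay is $\sum\theta_KT_K$ and the SU's service rate is $\sum\theta_Ks_K$. Moving an arbitrarily small weight to $K=\infty$ makes the constraint strict, and Loynes' theorem applies.

*Converse.* Problem (25) is convex, and it is strictly feasible because $s_\infty>\lambda_s$. There is therefore a Lagrange multiplier $\nu\ge0$ such that, for every $K$,

$$\lambda(T_K-1)+\nu(1-s_K/r)\ge\lambda(T^*-1)+\nu(1-\lambda_s/r).$$

The left side is the average of $N+\nu U$ under policy $K$. By Theorem 3, the right side bounds the lower limit in (11) for every joint policy.

Stability implies $\mathbf E[Q_s^t]/t\to0$. Since $Q_s$ is served only when $U=0$, and then w.p. at most $r$, the upper time average of $\mathbf EU$ is at most $1-\lambda_s/r$. Subtracting gives $T\ge T^*$. ∎

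## VI. Numerical Results

We use the parameters of [7], namely $f_{pd}=0.3$, $f_{ps}=0.4$ and $f_{sd}=0.8$. All values are evaluations of the formulas above and of the formula for $D_p$ in [7].

The table compares the two delays at $\lambda_p=0.28$ and $p_q=0.25$. Admitting one percent of the offered packets slightly improves $D_p$, but multiplies the in-order delay by more than eight.

| $p_a$ | 0 | 0.01 | 0.1 | 0.5 | 1 |
|---|---|---|---|---|---|
| Ordinary delay $D_p$ | 36.0 | 35.5 | 26.4 | 11.0 | 6.8 |
| In-order delay $T$ | 36.0 | 304 | 126 | 20.9 | 9.6 |

The criterion of [7] favors full admission whenever $p_q<0.625$. At $\lambda_p=0.28$ and $p_q=0.62$, following it raises $T$ from $36$ to about $62$. At $\lambda_p=0.1$, condition (22) shows that no admission policy reduces $T$ once $p_q$ exceeds about $0.566$. Even at $p_q=0$, full admission is optimal only for $\lambda_p\ge\lambda_c\approx0.179$.

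At $\lambda_p=0.1$ and $p_q=0.56$, we have $T(0)=4.500$ and $T(1)=4.538$. By Lemma 6, no constant $p_a$ helps the PU. Nevertheless, the threshold $K=1$ achieves $4.459$, as computed from (26) with $r=0.352$. The gain over the better switch position is small in this example. The large losses come from an intermediate $p_a$, or from setting the switch according to $D_p$.

## VII. Conclusion

We determined the optimal relay admission policy for the network of [7] when primary packets must be released in order. The SU should start relaying only when the PU's backlog is at most a threshold, and should then admit every offered packet until the relay empties. The single cooperation criterion for ordinary delay splits into two: (22) decides whether any cooperation helps, and (21) decides whether full cooperation is best. A constant admission probability should be zero or one, since intermediate values can square the order of the delay. When the SU also controls its schedule, mixtures of threshold policies give the whole tradeoff between the PU's in-order delay and the SU's stable throughput. The tradeoff against the SU's delay, and the best policy for an SU that cannot observe the PU's backlog, are not settled here.
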